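# Frequency-dependent change-points in the spectral distribution: minimax location of smooth change-curves

Claude

*Autonomous unpublished manuscript*

We study a time series of length $n$ in which every frequency switches between stationary regimes at its own instants, so that change-points become curves in the time–frequency plane. The regimes are jointly Gaussian, or linear with sub-Gaussian innovations. Their spectra, their mutual dependence and the number of changes are unknown. Consider a frequency at which the spectral density matrix is continuous, and at which the changes have sizes bounded below and are separated by a fixed fraction of the sample. There we recover the number of changes and locate curves of smoothness $\beta$ to within $O_P(n^{1/(\beta+1)})$ observations. This rate is minimax. For $\beta>1$ it is finer than the blur $\sqrt n$ of a windowed periodogram, and for polynomial curves of bounded degree the error is $O_P(1)$. Away from that frequency the spectra are arbitrary, so long-range dependence is allowed. We also show that the Whittle contrast misplaces a sloping line between two independent white noises by at least a constant times $\sqrt n$.

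*Keywords:* Carleson–Hunt inequality; change-curves; evolutionary spectrum; minimax rate; quadratic forms; time–frequency resolution; Whittle likelihood

## 1. Introduction

Lavielle and Ludeña (2000) showed that changes in the spectrum of a piecewise stationary series can be counted, and located with an error $O_P(1)$, even under long-range dependence. In their application to the electroencephalogram, theta activity and alpha activity are segmented separately. This suggests a broader question: how accurately can a change be dated when its date depends on the frequency?

In most later work each change has a single date: see Preuss *et al.* (2015), Bardet and Guenaizi (2020), Casini and Perron (2024), Mosaferi *et al.* (2025) and Ng *et al.* (2026). Schröder and Ombao (2019) look for changes band by band, using spectral estimates computed on blocks.

When the date varies continuously with the frequency, blocks run into the uncertainty principle. A block of length $m$ resolves frequencies to within $1/m$, and over such a range a sloping curve moves by about $n/m$ observations. The edge is therefore blurred over at least about $\sqrt n$ observations, whatever $m$ is. The closest result known to us stops at this scale. In a different model, white noise passed through a time–frequency mask, Romero and Speckbacher (2022) recover a general region from logarithmically many realizations, up to a boundary layer as wide as the analysing window.

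We work with one realization of the following model. Let $Y_j(t)=\int_{-\pi}^{\pi}e^{i\lambda t}\,dZ_j(\lambda)$, $1\le j\le J$, be real, centred, jointly second-order stationary sequences with spectral measures $F_j$. For each $\lambda$, let $T_1(\lambda),\dots,T_J(\lambda)$ be possibly empty intervals which partition $\{1,\dots,n\}$, and which are measurable and even in $\lambda$. We observe

$$X_t=\sum_{j=1}^J\int_{-\pi}^{\pi}\mathbf 1\{t\in T_j(\lambda)\}\,e^{i\lambda t}\,dZ_j(\lambda),\qquad 1\le t\le n.\tag{1}$$

The endpoints of the $T_j(\lambda)$ are the *change-curves*. Constant curves give a piecewise stationary series. When all regimes are driven by one noise, (1) is the evolutionary representation of Priestley (1965) and Dahlhaus (1997), with a transfer function that jumps across the curves.

We show that $\sqrt n$ is no barrier in this model. Suppose that the regimes are Gaussian or sub-Gaussian linear. Suppose also that, at a frequency $\lambda_0$, the spectra and cross-spectra are continuous and the changes are well separated and of non-vanishing size. Then we find their number and locate curves of smoothness $\beta$ at $\lambda_0$ with an error $O_P(n^{1/(\beta+1)})$, which is optimal. For polynomial curves the error is $O_P(1)$, as it is for constant ones. Not knowing $\beta$ costs at most a factor $\log\log n$.

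After rescaling, the rate is $n^{-\beta/(\beta+1)}$. This is the rate of Korostelev and Tsybakov (1993) for an edge in an image observed at $n$ independent random points, although a time series offers no such pointwise observations of its spectrum.

Letting the segments depend on the frequency in the Whittle contrast does not achieve this: for a sloping line we prove that its error is at least of order $\sqrt n$. We use instead the periodograms of the past and of the future of a candidate curve. Their increments are the instantaneous spectra of Page (1952) and Levin (1964). The main point is that the mean of at least one of them has a sharp corner along the true curve, whatever the dependence between the regimes, and that neither has such a corner along a distant polynomial.

Two ingredients have earlier sources. Following a known delay law improves time resolution in radio astronomy (Hankins 1971). Refining a location by differences at finer scales is familiar in regression (Raimondo 1998).

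Section 2 contains the inequalities that we need for quadratic forms. The estimator is constructed and studied in Section 3. Section 4 gives the minimax lower bound and the result on the Whittle contrast.

## 2. Preliminary results for frequency-dependent quadratic forms

We write $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms of a matrix, and $\|\cdot\|_B$ for the supremum norm on a set $B$. An integer $p\ge1$ is fixed, and *polynomial* means real polynomial of degree at most $p$. The positive constants $C$ and $c$ may change from line to line.

### 2.1. A maximal inequality and its consequences

Let $A\ge2$. We make the following assumption on the regimes.

**Hypothesis 1.**

(i) $J\le A$, and $EY_j(0)^2\le A$ for every $j$.

(ii) All the $Y_j(t)$ belong to the closed linear span of independent centred variables $\xi_1,\xi_2,\dots$ with $E\xi_i^2=1$ and $E\exp(\xi_i^2/A^2)\le2$.

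Part (ii) holds for every jointly Gaussian family. It also covers linear processes with independent sub-Gaussian innovations and square-summable coefficients.

We use two known results. The first is the maximal inequality of Carleson (1966) and Hunt (1968): for $x\in\ell^2(\mathbb Z)$,

$$\int_{-\pi}^{\pi}\sup_I\Big|\sum_{t\in I}x_te^{i\lambda t}\Big|^2d\lambda\le C\sum_t|x_t|^2,\tag{2}$$

where $I$ runs over all finite intervals. The second is the Hanson–Wright inequality (Rudelson and Vershynin 2013): for a finite matrix $G$ and some $c=c(A)$,

$$\mathrm P\big(|\xi^TG\xi-E\xi^TG\xi|>x\big)\le2\exp\Big(-c\min\Big(\frac{x^2}{\|G\|_{HS}^2},\frac{x}{\|G\|}\Big)\Big).\tag{3}$$

By truncating $\xi$, this extends to operators of finite rank on $\ell^2$.

**Lemma 2.1.** *Suppose that $J\le A$ and that $dF_j\le A\,d\lambda/2\pi$ on the set where $T_j(\lambda)\neq\emptyset$. Then the covariance matrix of (1) has norm at most $C(A)$, whatever the curves.*

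*Proof.* The standard deviation of $\sum_tx_tX_t$ is at most

$$\sum_{j}\Big(\frac A{2\pi}\int\Big|\sum_{t\in T_j(\lambda)}x_te^{i\lambda t}\Big|^2d\lambda\Big)^{1/2},$$

and (2) applies to each term. □

Unbounded spectra will be removed by a filter. Let $\psi(\lambda)=\sum_a\psi_ae^{-i\lambda a}$ be smooth and even, with $0\le\psi\le1$. Put $X_t=0$ outside $\{1,\dots,n\}$ and set

$$\tilde X_t=\sum_a\psi_aX_{t-a}.$$

Let $X^\circ$ be the process (1) with $dZ_j$ replaced by $\psi\,dZ_j$. The sequence $\tilde X$ can be computed from the data, while $X^\circ$ has the simpler covariance. For a quadratic form $S$ in $\tilde X$, we write $E^\circ S$ for the expectation of the same form in $X^\circ$.

**Lemma 2.2.** *Assume Hypothesis 1, and suppose that $\psi^2dF_j\le A\,d\lambda/2\pi$ on the set where $T_j(\lambda)\ne\emptyset$. Let $S=\tilde X^TG\tilde X$, where $G$ is finitely supported, $\|G\|\le1$ and $\|G\|_{HS}^2\le v$. Then, for $0<\theta\le1$,*

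$$\mathrm P(|S-E^\circ S|>\theta v)\le Ce^{-c\theta^2v}.$$

*The constants depend only on $A$ and on a bound for $\sum_a|a|^{1/2}|\psi_a|$.*

*Proof.* We have

$$\tilde X_t-X_t^\circ=\sum_a\psi_a\sum_j\int\big(\mathbf 1\{t-a\in T_j(\lambda)\}-\mathbf 1\{t\in T_j(\lambda)\}\big)e^{i\lambda(t-a)}dZ_j(\lambda).$$

For given $a,j,\lambda$, the two indicators differ for at most $2|a|$ values of $t$. Minkowski's inequality gives

$$\Big(\sum_{t\in\mathbb Z}E(\tilde X_t-X_t^\circ)^2\Big)^{1/2}\le J\sum_a|\psi_a|(2|a|A)^{1/2}\le C.$$

Write $\tilde X=\tilde D\xi$ and $X^\circ=D\xi$. The last bound says that $\|\tilde D-D\|_{HS}\le C$, and $\|D\|\le C$ by Lemma 2.1. Hence $\|\tilde D\|\le C$ and $\|\tilde D\tilde D^T-DD^T\|_{HS}\le C$. It follows that $|ES-E^\circ S|\le C\sqrt v$.

We may assume that this is at most $\theta v/2$, since otherwise $\theta^2v$ is bounded and the claim is trivial. Now apply (3) to $\tilde D^TG\tilde D$. □

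### 2.2. Decorrelation of strips with polynomial edges

Let $w(x)=2(1-|x|)_+-(1-2|x|)_+$. This function equals 1 for $|x|\le1/2$ and 0 for $|x|\ge1$. Given $N>0$, put $w_0=1/2$ and $w_k=w(k/N)$ for $k\ge1$. For arrays indexed by a time $t\in\mathbb Z$ and a lag $k\ge0$, define

$$\langle x,y\rangle=\sum_t\sum_{k\ge0}w_k\,x(t,k)\overline{y(t,k)},\qquad (Vx)(t,k)=x(t-k,k).$$

The map $V$ is invertible and preserves $\langle\cdot,\cdot\rangle$.

Let $B$ be an interval of length $2b\le1$ and let $H$ be a positive integer. For a real function $P$, set

$$u_P(t,\lambda)=\mathbf 1\{P(\lambda)-H<t\le P(\lambda)\},\qquad e_P(t,k)=\int_Bu_P(t,\lambda)e^{ik\lambda}d\lambda.$$

By Parseval's identity, every array of the form $x(t,k)=\int_Bu(t,\lambda)e^{ik\lambda}d\lambda$ satisfies

$$\langle x,x\rangle\le2\pi\sum_t\int_B|u(t,\lambda)|^2d\lambda.\tag{4}$$

With $\Delta(x)=(H-|x|)_+$, we also have, for $k\in\mathbb Z$,

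$$\sum_tu_Q(t-k,\lambda)u_P(t,\mu)=\Delta(d-k),\qquad d=\lfloor P(\mu)\rfloor-\lfloor Q(\lambda)\rfloor.\tag{5}$$

**Lemma 2.3.** *Let $P$ and $Q$ be polynomials whose values on $B$ lie in a common interval of length $N/3$, and let $H+1\le N/6$. Then, with $C=C(p)$:*

*(i) $2\pi bH-C\le\langle e_P,e_P\rangle\le2\pi bH$.*

*(ii) For $m\in\{-1,0,1\}$,*

$$|\langle V^me_Q,e_P\rangle|\le CbH\Big\{\Big(\frac H{\|P-Q\|_B}\Big)^{1/(4p)}+H^{-1/2}\Big\}.$$

*Remark.* The constant does not depend on the slopes of $P$ and $Q$. This is what will allow $H$ to be much smaller than $\sqrt n$.

*Proof.* (i) Since $u_P$ is real, its Fourier coefficients at $k$ and $-k$ have the same modulus. If $w$ were identically 1, Parseval's identity would therefore give exactly $2\pi bH$.

For each $t$, the function $u_P(t,\cdot)$ is the indicator of at most $2p+1$ intervals, so $|e_P(t,k)|\le C/k$. At most $N$ values of $t$ contribute. The lags $k>N/2$ thus account for at most $C$.

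(ii) We begin with an elementary bound. If $q$ is a polynomial with $q(0)\neq0$, and $0<\theta\le2^{-p}$, then

$$\int_{\{|q(x)|\le\theta|q(0)|\}}\frac{dx}{|x|}\le C\theta^{1/p}.\tag{6}$$

Indeed, $q(x)/q(0)=\prod_i(1-x/z_i)$ over the complex roots. On the domain of integration some factor has modulus at most $\theta^{1/p}$. Then $|x|/|z_i|$ lies between $1-\theta^{1/p}$ and $1+\theta^{1/p}$, and (6) follows.

Write $\|P-Q\|_B=R^2H$. By (i) and the Cauchy–Schwarz inequality, we may assume that $R\ge4^p$. By (5),

$$\langle V^me_Q,e_P\rangle=\int_B\int_B\sum_{k\ge0}w_k\Delta(d-mk)e^{ik(\lambda-\mu)}\,d\lambda\,d\mu.\tag{7}$$

Let $B_0=\{\mu\in B:|P(\mu)-Q(\mu)|\le RH\}$. Applying (6) with the origin at a point of $B$ where $|P-Q|$ is maximal gives $|B_0|\le CbR^{-1/p}$. By (4) and the Cauchy–Schwarz inequality, the part $\mu\in B_0$ of (7) is at most $CbHR^{-1/(2p)}$ in modulus.

Now fix $\mu\in B\setminus B_0$. Put $x=\lambda-\mu$ and $q(x)=P(\mu)-Q(\mu+x)$, so that $|q(0)|>RH$ and $|d-q(x)|<1$. By Abel summation, the sum over $k$ in (7) is bounded by $CH/|x|$. If $|d|<H$, then $|q(x)|\le H$. By (6), these values of $x$ contribute at most $CHR^{-1/p}$ to the inner integral.

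If $|d|\ge H$, the sum vanishes unless $m=\pm1$ and $md\ge H$. In that case only lags $1\le k\le N/2$ occur, and the sum equals $e^{imdx}F(x)$, where

$$F(x)=\frac{\sin^2(Hx/2)}{\sin^2(x/2)}\le\min\Big(H^2,\frac{\pi^2}{x^2}\Big)\le\frac{\pi H}{|x|}.$$

The set $\{x:md\ge H\}$ consists of at most $p+1$ intervals. Replacing $d$ by $q(x)$ in the exponential costs at most $\int_{-1}^1|x|F(x)dx\le C\sqrt H$.

It remains to integrate $e^{im\phi}F$ over these intervals, where $\phi(x)=xq(x)$. The derivative $\phi'$ is a polynomial with $\phi'(0)=q(0)$. By (6), the set $\{|\phi'|\le\sqrt R\,H\}$ contributes at most $CHR^{-1/(2p)}$.

The rest is a bounded number of intervals on which $\phi'$ is monotone and $|\phi'|>\sqrt R\,H$. On each of them, van der Corput's lemma (Stein 1993, Chapter VIII) bounds the integral by

$$\frac{C}{\sqrt R\,H}\Big(\sup F+\int_{-\pi}^{\pi}|F'|\Big)\le\frac{CH}{\sqrt R}.$$

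Here we used Bernstein's inequality, $\int|F'|\le H\int F=2\pi H^2$. Integration over $\mu$ completes the proof. □

## 3. Nonparametric estimation in the presence of change-curves

### 3.1. The model near a given frequency

Fix $0<\delta\le1/4$ and a non-decreasing function $\omega$ with $\omega(0+)=0$. Let $\lambda_0$ be a frequency such that $U=[\lambda_0-\delta,\lambda_0+\delta]\subset[0,\pi]$.

**Hypothesis 2.**

(i) There are $K^*\le J$ and functions $0=\tau_0^*\le\tau_1^*\le\dots\le\tau_{K^*}^*=1$ on $U$ such that, with $t_j^*=n\tau_j^*$,
$$T_j(\lambda)=\{t:t_{j-1}^*(\lambda)<t\le t_j^*(\lambda)\},\qquad \lambda\in U,\ j\le K^*.$$

(ii) On $U$, the sequence $(Y_1,\dots,Y_{K^*})$ has a spectral density matrix $(f_{ij}/2\pi)$, and $f_j:=f_{jj}\le A$.

(iii) For $\lambda\in U$, both $|f_{ij}(\lambda)-f_{ij}(\lambda_0)|$ and $|\tau_j^*(\lambda)-\tau_j^*(\lambda_0)|$ are at most $\omega(|\lambda-\lambda_0|)$.

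(iv) $\tau_j^*(\lambda_0)-\tau_{j-1}^*(\lambda_0)\ge\delta$ for $1\le j\le K^*$, and $|f_{j+1}(\lambda_0)-f_j(\lambda_0)|\ge\delta$ for $1\le j<K^*$.

This hypothesis says nothing about the frequencies outside $\pm U$. There the spectra may have poles or lines, the curves need only be measurable, and the number of changes may be different. For example, (ii) and the spectral part of (iii) hold away from frequency zero for stationary fractional ARIMA regimes, whether their innovations are independent or shared.

Smoothness of the curves is measured by an index $\beta\in(0,\infty]$.

**Hypothesis 3.** For each $j$ there is a polynomial $P_j$ such that $|\tau_j^*(\lambda)-P_j(\lambda)|\le A|\lambda-\lambda_0|^\beta$ on $U$. For $\beta=\infty$ this means that $\tau_j^*=P_j$ on $U$.

By Taylor's formula, this covers Hölder balls of order $\beta\le p+1$.

From now on, constants depend only on $(A,\delta,\omega,p)$, which are treated as known. We put

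$$L=\delta n/100,\qquad N=50L,$$

and assume that $L\ge3$. A constant $\eta\le\delta/4$ with $\omega(2\eta)\le\delta/100$ will be fixed in Lemma 3.2. On $[0,\pi]$, we take for $\psi$ the translate of a fixed smooth function, equal to 1 for $|\lambda-\lambda_0|\le\eta$ and to 0 for $|\lambda-\lambda_0|\ge2\eta$. Then Lemma 2.2 applies, and

$$|t_j^*(\lambda)-t_j^*(\lambda_0)|\le L\quad\text{on the support of }\psi,\tag{8}$$

the curves being extended evenly.

### 3.2. Counting the changes

The number of changes and their rough positions are obtained from the energy in a band, the quantity used by Lavielle and Ludeña (2000, Section 4).

Cut the sample into consecutive blocks of length $\lfloor L\rfloor$, dropping the remainder. The *energy* of a block is the average of $\tilde X_t^2$ over it, divided by $\int\psi^2d\lambda/2\pi$. Mark the boundary between two adjacent blocks if their energies differ by more than $\delta/10$. Put consecutive marks in the same group when they are less than $10L$ apart. Let $\hat K_n-1$ be the number of groups, and let $\tilde t_j$ be the first mark of group $j$.

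**Lemma 3.1.** *Under Hypotheses 1 and 2, with probability at least $1-Ce^{-cn}$, we have $\hat K_n=K^*$ and $|\tilde t_j-t_j^*(\lambda_0)|\le3L$ for all $1\le j<K^*$.*

*Proof.* Call a block *clean* if it meets none of the intervals $[t_j^*(\lambda_0)-L,t_j^*(\lambda_0)+L]$, $1\le j<K^*$. By (8), a clean block lies in a single regime $j$ on the whole support of $\psi$. The $E^\circ$-mean of its energy is then within $\delta/100$ of $f_j(\lambda_0)$. There are boundedly many blocks. By Lemma 2.2, with the stated probability, the energy of every clean block is within $\delta/50$ of the corresponding $f_j(\lambda_0)$.

On this event no mark separates two clean blocks, so every mark is within $3L$ of a change. Each change spoils at most four blocks. The energy thus moves by at least $24\delta/25$ in at most five steps, and one of these steps is marked. Since the changes are at least $100L$ apart, the groups correspond one-to-one to the changes. □

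### 3.3. Location of the changes

#### 3.3.1. The estimator

The lag-windowed, unnormalized periodograms of the past and of the future of an instant $u$ are

$$I^+(u,\mu)=\sum_{s,t\le u}w\Big(\frac{s-t}N\Big)\tilde X_s\tilde X_t\cos((s-t)\mu),$$

$$I^-(u,\mu)=\sum_{s,t>u}w\Big(\frac{s-t}N\Big)\tilde X_s\tilde X_t\cos((s-t)\mu).$$

For a band $B=[\lambda_0-b,\lambda_0+b]$, a positive integer $H$ and a polynomial $P$, we integrate their second differences along $P$:

$$S^\pm(P)=\pm\int_B\big\{2I^\pm(P(\mu),\mu)-I^\pm(P(\mu)-H,\mu)-I^\pm(P(\mu)+H,\mu)\big\}\,d\mu.$$

The contrast and its deterministic counterpart are

$$R(P)=\frac{|S^+(P)|+|S^-(P)|}{2bH},\qquad R^\circ(P)=\frac{|E^\circ S^+(P)|+|E^\circ S^-(P)|}{2bH}.$$

Let $\mathcal H=\{1,2,4,\dots,\bar H\}$, where $\bar H$ is the largest power of 2 not exceeding $L$. Choose bandwidths $0<b_H\le\eta$, $H\in\mathcal H$, such that

$$b_{2H}\le b_H\le2b_{2H},\tag{9}$$

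with the convention $b_{2\bar H}=b_{\bar H}$. Let $B_H=[\lambda_0-b_H,\lambda_0+b_H]$.

With $\varepsilon$ and $M$ as in Lemma 3.2 below, put $M'=4^p(2M+1)$. Let $\mathcal G_H$ be the lattice of polynomials

$$\frac{\varepsilon H}{p+1}\sum_{i=0}^pa_i\Big(\frac{\lambda-\lambda_0}{b_H}\Big)^i,\qquad a\in\mathbb Z^{p+1}.$$

For each $j<\hat K_n$, start from the constant $\hat P_{2\bar H}=\tilde t_j$. For $H=\bar H,\bar H/2,\dots,1$, let $\hat P_H$ maximize $R(P)$, computed with $(B_H,H)$, over the *candidates*

$$P\in\mathcal G_H,\qquad\|P-\hat P_{2H}\|_{B_H}\le M'H,\qquad\|P-\tilde t_j\|_{B_H}\le5L.$$

If there is no candidate, keep $\hat P_H=\hat P_{2H}$. The estimator of $t_j^*(\lambda_0)$ is

$$\hat t_{n,j}=\hat P_1(\lambda_0).$$

Each step has boundedly many candidates, so the contrast is evaluated $O(\log n)$ times. No estimate of the spectra or cross-spectra enters it.

#### 3.3.2. The mean of the contrast

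**Lemma 3.2.** *There are positive constants $c_0$, $\eta$, $v_0$, $\varepsilon\le1/2$ and $M\ge4$ for which the following holds under Hypothesis 2. Let $1\le j<K^*$, $b\le\eta$ and $v_0/b\le H\le L$. Let $Q$ be a polynomial with $\|Q-t_j^*\|_B\le2\varepsilon H$. Then:*

*(i) $R^\circ(Q)\ge3c_0$.*

*(ii) $R^\circ(P)\le c_0$ for every polynomial $P$ with $\|P-t_j^*(\lambda_0)\|_B\le8L$ and $\|P-t_j^*\|_B>MH$.*

*Proof.* In this proof the constants $C$ do not depend on $\eta,\varepsilon,v_0,M$. Write $t^*=t_j^*$, $f=f_j$, $g=f_{j+1}$ and $h=f_{j+1,j}$, and put

$$\kappa_1=f-h,\qquad\kappa_2=h-g.$$

These functions may be complex. They are bounded by $2A$ because $|h|\le\sqrt{fg}$, and their sum is real.

Let $P$ be any polynomial with $\|P-t^*(\lambda_0)\|_B\le8L$. By (8), $Q$ is one of these, and Lemma 2.3 applies to the pair $P,Q$.

*(a) An exact formula.* All the instants involved in $S^\pm(P)$ are within $59L$ of $t^*(\lambda_0)$. By (8), only the regimes $j$ and $j+1$ occur there on the support of $\psi$. For such instants $s\ge s'$,

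$$EX_s^\circ X_{s'}^\circ=\frac1{2\pi}\int\psi^2e^{i\lambda(s-s')}\big\{g+\kappa_1\mathbf 1(s\le t^*)+\kappa_2\mathbf 1(s'\le t^*)\big\}d\lambda.\tag{10}$$

Indeed, the expression in braces equals $f$, $h$ or $g$ according as $s\le t^*$, $s'\le t^*<s$ or $t^*<s'$.

Group the terms of $I^+$ by their larger index and those of $I^-$ by their smaller index. This gives

$$S^\pm(P)=2\,\mathrm{Re}\sum_t\sum_{k\ge0}w_k\big(\tilde X_t\tilde X_{t\mp k}-\tilde X_{t+H}\tilde X_{t+H\mp k}\big)\overline{e_P(t,k)}.\tag{11}$$

Insert (10). The term $g$ cancels, and $\mathbf 1(s\le t^*)-\mathbf 1(s+H\le t^*)=u_{t^*}(s,\cdot)$. By (5),

$$E^\circ S^\pm(P)=\frac1\pi\int_{-\pi}^{\pi}\int_B\psi^2(\lambda)\,\mathrm{Re}\sum_{k\ge0}w_k\,a^\pm(k)e^{ik(\lambda-\mu)}\,d\mu\,d\lambda,\tag{12}$$

where $d=\lfloor P(\mu)\rfloor-\lfloor t^*(\lambda)\rfloor$ and

$$a^+(k)=\kappa_1(\lambda)\Delta(d)+\kappa_2(\lambda)\Delta(d-k),\qquad a^-(k)=\kappa_1(\lambda)\Delta(d+k)+\kappa_2(\lambda)\Delta(d).$$

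*(b) The frequencies outside $B$.* Regard $k\ge0$ as a real variable, and set $a^\pm(-k)=\overline{a^\pm(k)}$. Since $a^\pm(0)=(f-g)\Delta(d)$ is real, this extension is continuous. It is piecewise linear with boundedly many knots, it is bounded by $CH$, and its slopes are bounded by $C$.

Hence $w(k/N)a^\pm(k)$ has total variation at most $CH$, and its derivative has total variation at most $C(1+H/N)\le C$. The real part in (12) equals

$$\tfrac12\sum_{k\in\mathbb Z}w(k/N)a^\pm(k)e^{ik(\lambda-\mu)}.$$

One or two summations by parts bound it by $C\min(H/x,1/x^2)$, where $x$ is the distance from $\lambda$ to $\mu$ on the circle. The part $\lambda\notin B$ of (12) is therefore at most

$$C\int_0^\pi\min(x,2b)\min\Big(\frac Hx,\frac1{x^2}\Big)dx\le C\log(2+bH).$$

*(c) The frequencies in $B$.* Here $\psi=1$. For $i=1,2$,

$$\sum_t\int_B|\kappa_i(\lambda)u_{t^*}(t,\lambda)-\kappa_i(\lambda_0)u_Q(t,\lambda)|^2d\lambda\le Cb\,(H\omega(\eta)^2+\varepsilon H+1).$$

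By (4) and the Cauchy–Schwarz inequality, this bound controls the cost of replacing $\kappa_i(\lambda)u_{t^*}$ by $\kappa_i(\lambda_0)u_Q$.

From now on $f,g,h,\kappa_1,\kappa_2$ denote values at $\lambda_0$. Since $H\ge bH\ge v_0$, we obtain with (b)

$$\begin{aligned}\frac{E^\circ S^+(P)}{2bH}&=\frac{\mathrm{Re}\langle\kappa_1e_Q+\kappa_2Ve_Q,e_P\rangle}{2\pi bH}+O(\theta),\\ \frac{E^\circ S^-(P)}{2bH}&=\frac{\mathrm{Re}\langle\kappa_1V^{-1}e_Q+\kappa_2e_Q,e_P\rangle}{2\pi bH}+O(\theta),\end{aligned}\tag{13}$$

where $\theta=\omega(\eta)+\sqrt\varepsilon+v_0^{-1/2}$ and $v_0$ is taken large.

*(d) The value at $Q$.* Let $z=\langle Ve_Q,e_Q\rangle/\langle e_Q,e_Q\rangle$, so that $|z|\le1$. By (13) and Lemma 2.3(i), $R^\circ(Q)=\rho+O(\theta)$, where

$$\rho=|r^+|+|r^-|,\qquad r^+=\mathrm{Re}(\kappa_1+\kappa_2z),\qquad r^-=\mathrm{Re}(\kappa_1\bar z+\kappa_2).$$

Because $\mathrm{Im}\,\kappa_1=-\mathrm{Im}\,\kappa_2$, we have

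$$r^+-r^-=(f+g-2\,\mathrm{Re}\,h)(1-\mathrm{Re}\,z),\qquad r^+=f-g+\mathrm{Re}(\kappa_2(z-1)).$$

Now $f+g-2\,\mathrm{Re}\,h\ge(\sqrt f-\sqrt g)^2\ge\delta^2/(4A)$. The first identity gives

$$|1-z|^2\le2(1-\mathrm{Re}\,z)\le8A\rho/\delta^2.$$

The second then gives

$$\delta\le|f-g|\le\rho+2A(8A\rho)^{1/2}/\delta.$$

Thus $\rho\ge4c_0$ for some $c_0=c_0(A,\delta)>0$. Part (i) follows once $\theta$ is small enough.

*(e) The value at a distant polynomial.* In case (ii), $\|P-Q\|_B\ge(M-1)H$. By (13) and Lemma 2.3(ii),

$$R^\circ(P)\le C\theta+C(M-1)^{-1/(4p)}.$$

We conclude by taking $\eta$ and $\varepsilon$ small, and $v_0$ and $M$ large. □

#### 3.3.3. The rate of convergence

Define the loss

$$\mathcal E_n=\begin{cases}\max_{1\le j<K^*}|\hat t_{n,j}-t_j^*(\lambda_0)|&\text{if }\hat K_n=K^*,\\ n&\text{otherwise,}\end{cases}$$

where an empty maximum is 0. We truncate the estimates to $[0,n]$, so that $\mathcal E_n\le n$. The error of polynomial approximation is

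$$a_n(b)=\max_j\inf_P\|t_j^*-P\|_{[\lambda_0-b,\lambda_0+b]}.$$

**Theorem 3.3.** *Assume Hypotheses 1 and 2, and let the bandwidths satisfy (9). For every $H_0\in\mathcal H$ with $a_n(b_{H_0})\le\varepsilon H_0$,*

$$\mathrm P(\mathcal E_n>CH_0)\le C\sum_{H\in\mathcal H,\ H\ge H_0}\exp(-c\,b_HH).$$

*Proof.* We may assume that $b_{H_0}H_0\ge v_0$, since otherwise the bound is trivial. By (9), every $H\ge H_0$ in $\mathcal H$ then satisfies $b_HH\ge v_0$ and $a_n(b_H)\le\varepsilon H$.

Fix $j$. For each such $H$, choose $Q_H\in\mathcal G_H$ with $\|Q_H-t_j^*\|_{B_H}\le2\varepsilon H$. The set

$$\mathcal C_H=\{P\in\mathcal G_H:\|P-Q_H\|_{B_H}\le2M'H,\ \|P-t_j^*(\lambda_0)\|_{B_H}\le8L\}$$

is non-random and has bounded cardinality.

Let $P\in\mathcal C_H$. By (11) and Lemma 2.3(i), the symmetric matrices of $S^\pm(P)$ have squared Hilbert–Schmidt norm at most $Cb_HH$.

Their operator norms are at most $C$. Indeed, without the lag window, $S^\pm(P)$ is a combination of three forms

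$$\int_{B_H}\Big|\sum_{t\in I(\mu)}x_te^{i\mu t}\Big|^2d\mu$$

with half-lines $I(\mu)$, and these are bounded by (2). The lag window multiplies the norm by at most 3, because each of the two triangular functions in $w$ is positive definite and equals 1 at the origin.

Lemma 2.2 now shows that

$$\max_{P\in\mathcal C_H}|R(P)-R^\circ(P)|<c_0\tag{14}$$

with probability at least $1-C\exp(-cb_HH)$. Suppose that (14) holds for all $j$ and all $H\ge H_0$, and that the event of Lemma 3.1 occurs. As $b_HH\le n$, the probability of the contrary satisfies the stated bound.

We prove by descending induction that

$$\|\hat P_H-t_j^*\|_{B_H}\le MH,\qquad H\ge H_0.\tag{15}$$

For $H=2\bar H$ this holds because $\|\tilde t_j-t_j^*\|_{B_H}\le4L$ and $M\ge4$.

Suppose that it holds for $2H$. Then $\|Q_H-\hat P_{2H}\|_{B_{2H}}\le(2M+1)H$. Doubling an interval about its centre multiplies the supremum of a polynomial by at most $4^p$, by the extremal property of Chebyshev polynomials. Hence $\|Q_H-\hat P_{2H}\|_{B_H}\le M'H$. Also $\|Q_H-\tilde t_j\|_{B_H}\le5L$.

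Thus $Q_H$ is a candidate, and all candidates belong to $\mathcal C_H$. By (14) and Lemma 3.2(i),

$$R^\circ(\hat P_H)>R^\circ(Q_H)-2c_0\ge c_0.$$

Lemma 3.2(ii) then gives (15).

Finally, whatever happens at the steps $H<H_0$, they move the value at $\lambda_0$ by at most $M'(H_0/2+H_0/4+\cdots)$ in total. Therefore $\mathcal E_n\le(M+M')H_0$. □

The main result follows. For $\beta=\infty$, we read $1/(\beta+1)$ as 0 and $\beta/(\beta+1)$ as 1.

**Theorem 3.4.** *Assume Hypotheses 1, 2 and 3, with $\beta\in(0,\infty]$.*

*(i) Take $b_H=\eta n^{-1/(\beta+1)}$ for all $H$. Then, for every $x>0$,*

$$\mathrm P\big(\mathcal E_n>x\,n^{1/(\beta+1)}\big)\le Ce^{-cx}.$$

*In particular, $\hat t_{n,j}-t_j^*(\lambda_0)=O_P(1)$ for polynomial curves.*

*(ii) Take $b_H=\min(\eta,v_n/H)$, where $v_n=C_1\log\log n$ and $C_1$ is a sufficiently large constant. This choice does not involve $\beta$. For each $\beta$, uniformly over the models satisfying the hypotheses,*

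$$\mathrm P\big(\mathcal E_n>C\,n^{1/(\beta+1)}v_n^{\beta/(\beta+1)}\big)\longrightarrow0.$$

*Proof.* Hypothesis 3 gives $a_n(b)\le Anb^\beta$, with $a_n(b)=0$ when $\beta=\infty$.

(i) Put $r_n=n^{1/(\beta+1)}$. We may assume that $x$ exceeds a large constant and that $xr_n<n$. Let $H_0$ be the largest element of $\mathcal H$ with $CH_0\le xr_n$, where $C$ is the constant of Theorem 3.3. Then $H_0\ge cxr_n$. It follows that $a_n(b_{H_0})\le Ar_n\le\varepsilon H_0$ and $b_{H_0}H_0\ge cx$. Theorem 3.3 bounds the probability by $C\sum_{i\ge0}\exp(-c2^ix)\le Ce^{-cx}$.

(ii) Let $H_0$ be the smallest power of 2 above $C_2n^{1/(\beta+1)}v_n^{\beta/(\beta+1)}$, where $C_2=\max(A/\varepsilon,1/\eta)$. For large $n$ we have $H_0\in\mathcal H$ and $H_0\ge v_n/\eta$. Hence $b_HH=v_n$ for all $H\ge H_0$, and $a_n(v_n/H_0)\le\varepsilon H_0$. The bound of Theorem 3.3 is then $C(\log n)e^{-cv_n}$, which tends to 0 if $cC_1>1$. □

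*Remark.* The constants do not depend on $\lambda_0$. If the hypotheses hold at every frequency of a band, part (i) bounds the expected error, integrated over the band, by $Cn^{1/(\beta+1)}$.

## 4. Lower bounds

### 4.1. Information and area

For two configurations $T$ and $T'$ in (1), let $\mathcal A(T,T')$ be the area on which they disagree:

$$\mathcal A(T,T')=\int_0^\pi\sum_j\#\big(T_j(\lambda)\setminus T_j'(\lambda)\big)\,d\lambda.$$

This area bounds the Kullback information, with no regularity condition on the curves.

**Theorem 4.1.**

*(i) Let the regimes be independent and Gaussian, with $J\le A$ and with spectral densities $f_j/2\pi$ such that $\delta\le f_j\le A$ everywhere. For any two configurations, the Kullback divergence between the laws of $(X_1,\dots,X_n)$ is at most $C\mathcal A(T,T')$.*

*(ii) Let $\beta<\infty$, and suppose that $\omega(x)\ge x^\beta$ on $[0,\delta]$. There is a $c>0$, depending also on $\beta$, such that for large $n$*

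$$\inf_{\hat t}\ \sup\ \mathrm P\big(|\hat t-t_1^*(\lambda_0)|\ge c\,n^{1/(\beta+1)}\big)\ge c.$$

*The infimum is over all estimators. The supremum is over the Gaussian models with $K^*=2$ that satisfy Hypotheses 1–3.*

*Proof.* (i) Let $\Sigma$ and $\Sigma'$ be the two covariance matrices. Their norms are at most $C$ by Lemma 2.1. By independence and the Cauchy–Schwarz inequality,

$$x^T\Sigma x\ge\frac\delta{2\pi}\int\sum_j\Big|\sum_{t\in T_j(\lambda)}x_te^{i\lambda t}\Big|^2d\lambda\ge\frac\delta J\sum_tx_t^2,$$

and the same holds for $\Sigma'$.

Build both series from the same $Z_j$. Then $\sum_tE(X_t-X_t')^2\le C\mathcal A(T,T')$. As in the proof of Lemma 2.2, this gives $\|\Sigma-\Sigma'\|_{HS}^2\le C\mathcal A(T,T')$.

The eigenvalues $\gamma_i$ of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ are bounded away from zero. The divergence is therefore

$$\tfrac12\sum_i(\gamma_i-1-\log\gamma_i)\le C\sum_i(\gamma_i-1)^2\le C\|\Sigma-\Sigma'\|_{HS}^2.$$

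(ii) Take two independent white noises with variances 1 and 2. Let $\varphi$ be smooth, with $\mathbf 1_{[-1/2,1/2]}\le\varphi\le\mathbf 1_{[-1,1]}$, and let $b=n^{-1/(\beta+1)}$. Consider the curves

$$\tau(\lambda)=\tfrac12,\qquad\tau'(\lambda)=\tfrac12+(b/2)^\beta\varphi\Big(\frac{|\lambda|-\lambda_0}b\Big).$$

Since $|\tau'(\lambda)-\tau'(\lambda_0)|\le|\lambda-\lambda_0|^\beta$ on $U$, both models satisfy the hypotheses for large $n$.

The area between them is at most $2b(nb^\beta+1)\le4$, so their divergence is at most $C$. Any test between them has an error probability of at least $e^{-C}/4$ (Tsybakov 2009, Theorem 2.2). Their change-points at $\lambda_0$ differ by $2^{-\beta}n^{1/(\beta+1)}$, which proves the claim. □

### 4.2. The Whittle contrast along a sloping line

We finally examine the direct extension of the contrast of Lavielle and Ludeña (2000), in a very favourable case.

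Take two independent Gaussian white noises with known positive variances $f_1\ne f_2$. Let the change-curve be $t^*(\lambda)=n(a+\sigma|\lambda|)$, where $\sigma>0$ and $0<a<a+\sigma\pi<1$. Only a translation is to be estimated. For $u\in\mathbb Z$, let $T_1^u(\lambda)$ and $T_2^u(\lambda)$ be the parts of the sample on the two sides of $t^*(\lambda)+u$, and set

$$W_n(u)=\sum_{j=1}^2\frac1{2\pi}\int_{-\pi}^{\pi}\Big\{\#T_j^u(\lambda)\log f_j+\frac1{f_j}\Big|\sum_{t\in T_j^u(\lambda)}X_te^{-i\lambda t}\Big|^2\Big\}d\lambda.$$

Let $\hat u_n$ minimize $W_n$. The true value is 0.

**Theorem 4.2.** *In this model there is a $c=c(\sigma,f_1,f_2)>0$ such that $\mathrm P(|\hat u_n|\ge c\sqrt n)\to1$.*

*Proof.* Put $\nu=\sqrt{n\sigma}$ and consider $|u|\le\nu$. Let $G_u$ and $G_u'$ be the $n\times n$ matrices with entries

$$\frac1{2\pi}\int\mathbf 1\{\max(s,t)\le t^*(\lambda)+u\}e^{i\lambda(s-t)}d\lambda,\qquad\frac1{2\pi}\int\mathbf 1\{\min(s,t)>t^*(\lambda)+u\}e^{i\lambda(s-t)}d\lambda.$$

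The covariance matrix of $X$ is $f_1G_0+f_2G_0'$. Up to a term that does not depend on $u$,

$$EW_n(u)=u\log\frac{f_1}{f_2}+\mathrm{tr}\,G_uG_0+\mathrm{tr}\,G_u'G_0'+\frac{f_2}{f_1}\mathrm{tr}\,G_uG_0'+\frac{f_1}{f_2}\mathrm{tr}\,G_0G_u'.$$

The entries of $G_u$ whose larger index is $t$ are the Fourier coefficients of order $|k|<t$ of the indicator of an arc. These coefficients are $O(1/|k|)$. Parseval's identity, with an error $O(1/t)$ for each $t$, gives

$$\mathrm{tr}\,G_uG_0=\frac1{2\pi}\int\lfloor t^*\rfloor d\lambda+\min(u,0)+O(\log n).$$

Treating $G_u'$ symmetrically, we find

$$\mathrm{tr}\,G_uG_0+\mathrm{tr}\,G_u'G_0'=n-|u|+O(\log n).$$

Next,

$$\mathrm{tr}\,G_uG_0'=\frac1{4\pi^2}\iint\Big|\sum_{t^*(\mu)<t\le t^*(\lambda)+u}e^{it(\lambda-\mu)}\Big|^2d\mu\,d\lambda.$$

Substitute $\mu=\lambda-\mathrm{sign}(\lambda)x/\nu$ on the circle, with $|x|\le\pi\nu$. The integrand divided by $\nu^2$ is at most $\min((|x|+2)^2,\pi^2/x^2)$. If $u/\nu\to z$, dominated convergence gives

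$$\frac1\nu\mathrm{tr}\,G_uG_0'\longrightarrow\Gamma(z)=\frac1\pi\int_{-z}^\infty\frac{1-\cos(x(x+z))}{x^2}\,dx.$$

In the same way, $\nu^{-1}\mathrm{tr}\,G_0G_u'\to\Gamma(-z)$.

The function $\Gamma$ is continuously differentiable on $[-1,1]$. This is clear for the part $x\le1$ of the integral. For the rest, an integration by parts shows that $\int_1^\infty x^{-1}\sin(x^2+zx)\,dx$ converges uniformly in $z$.

We conclude that, uniformly for $|u|\le\nu$,

$$\nu^{-1}\{EW_n(u)-EW_n(0)\}=\Phi(u/\nu)+o(1),\qquad\Phi(z)=-|z|+\Psi(z),$$

where $\Psi$ is continuously differentiable and $\Psi(0)=0$. Since $\Phi(z)+\Phi(-z)=-2|z|+o(|z|)$, there is a $z_0\in(-1,1)$ with $\Phi(z_0)<0$. By continuity, $\Phi>\Phi(z_0)/2$ on some interval $[-c',c']$.

It remains to control the fluctuations. By Parseval's identity, $G_u-G_0$ and $G_u'-G_0'$ have squared Hilbert–Schmidt norm at most $|u|$. Lemma 2.1, inequality (3) and a union bound give

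$$\max_{|u|\le\nu}\big|W_n(u)-W_n(0)-E\{W_n(u)-W_n(0)\}\big|=O_P(\sqrt\nu\log n)=o_P(\nu).$$

With probability tending to 1, $W_n(\lfloor z_0\nu\rfloor)$ is therefore smaller than $W_n(u)$ for every $|u|\le c'\nu$. □

*Remark.* In this model the estimator of Section 3 has an error $O_P(1)$ at each fixed $\lambda_0\in(0,\pi)$, without knowing the variances or the slope. The term $-|z|$ in $\Phi$ shows that the Whittle contrast does have a corner at the true curve, but that the corner points the wrong way for minimization. The second differences $S^\pm$ detect a corner of either sign.
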